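# Tight Bounds for Group-Sparse Denoising via Sweep Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating direction methods treat the overlapping $l_1/l_2$ and $l_1/l_\infty$ penalties alike. They proceed by *sweeps*, which pass values from the features to the groups and back. We determine how many sweeps are needed, in the worst case, to reach relative objective error $\epsilon$ when the design matrix is the identity. For sliding-window groups of any fixed width at least two, with an unrestricted number of features, the answer is $\Theta(\epsilon^{-1/2})$ for $l_1/l_\infty$ but $\Theta(\epsilon^{-1/4})$ for $l_1/l_2$.

The lower bounds cover the algorithms of Qin and Goldfarb, started at zero, under every choice of penalty parameters, momentum and stopping tests. The same examples show that their bound for FISTA-p is tight up to a factor depending only on the window width.

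The upper bound for $l_1/l_2$ holds for arbitrary groups and weights. We give a first-order method that uses $O(\epsilon^{-1/4}+\log\log 4d)$ sweeps, where $d$ is the largest number of groups containing one feature. This improves the known $O(1/k^2)$ rate to $O(1/k^4)$. The rate extends to designs of full column rank, with constants depending on $d$ and the condition number.

## 1 Introduction

Prior knowledge about which features should vanish together is often expressed by a sum of norms over overlapping groups. This leads to the problem

$$
\min_{x\in\mathbb R^m}F(x):=\frac12\|Ax-b\|^2+\Omega(x),\qquad 
\Omega(x)=\sum_{s\in\mathcal S}\lambda_s\|x_s\|_p, \tag{1}
$$

where $\lambda_s>0$ and $p\in\{2,\infty\}$. A norm without a subscript is Euclidean. We write $J$ for the number of groups, $M=\sum_s|s|$ for their total size, $w$ for the largest group size, and $d$ for the largest number of groups containing one feature. The optimal value is $F^*$, attained at $x^*$. The case $A=I$ is the *denoising problem*. It is also the proximal subproblem that proximal gradient methods for (1) solve at every step.

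Qin and Goldfarb [15] handle both values of $p$ in one augmented Lagrangian framework. Their accelerated inner solver, FISTA-p, needs $O(\epsilon^{-1/2})$ iterations on each subproblem, whichever norm is used. We ask how much any method with the same kind of iteration could gain, on the subproblem and on (1) itself. On the subproblem it can gain only a constant factor in the worst case. On the denoising problem the answer depends on the norm.

### 1.1 Related Work

For general $A$, smoothing solves (1) in $O(1/\epsilon)$ iterations [7]. For $A=I$, Liu and Ye [10] apply an accelerated method to the dual. Strong convexity also gives $O(1/k^2)$ rates for the excessive gap method [12] and the accelerated primal-dual method [5]. This order is optimal for general bilinear saddle-point problems with a strongly convex primal part [13]. To our knowledge, no better dimension-independent rate was known for first-order $l_1/l_2$ denoising with arbitrary overlaps. Other approaches use reweighting [6], over-parameterization [14] and dimension reduction [3].

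The denoising problem can be solved exactly for tree-structured groups [9], and by network flows when $p=\infty$ [11]. Flow computations and sparse factorizations are not single sweeps, and our lower bounds do not limit their running time.

We use several known ideas. Limited propagation of information is a standard source of lower bounds in distributed optimization [16]. The symmetry argument for processors without identifiers goes back to Angluin [2]. Our $l_1/l_\infty$ example is a relative of the locality bound for dense subgraphs in [18]. Our algorithm starts with the iteration of Chen and Selesnick [6]. It then works in boxes on which each coordinate varies by a bounded factor, as matrix scaling algorithms do [1, 8]. Its analysis uses submodularity on a lattice [19].

### 1.2 Our Contributions

- For $A=I$, windows of any width $w\ge2$ and every $k$, we construct instances with $O(kw)$ features on which $k$ sweeps leave a relative error of order at least $k^{-2}$ for $p=\infty$ and $k^{-4}$ for $p=2$ (Theorem 3.1).
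- We show that no sweep method improves the FISTA-p bound of [15] by more than a factor $O(w)$ on the subproblems of rescaled versions of these instances (Theorem 3.2).
- For $A=I$ and $p=2$, we attain the order $k^{-4}$ for all groups and weights, after $O(\log\log4d)$ initial sweeps (Theorem 4.1). We extend this to $A$ of full column rank (Corollary 4.1).

For $p=\infty$ and bounded $d$ and $w$, a known method matches our lower bound (Section 5).

## 2 Variable Splitting and Sweep Methods

The framework of [15] creates a *replicate* $(s,i)$ for each group $s$ and each $i\in s$. Let $C\in\mathbb R^{M\times m}$ copy every feature to its replicates, so that $D=C^TC$ is diagonal. The augmented Lagrangian of the constraint $Cx=y$ is

$$
\mathcal L(x,y,v)=\frac12\|Ax-b\|^2-v^T(Cx-y)+\frac1{2\mu}\|Cx-y\|^2+\sum_s\lambda_s\|y_s\|_p. \tag{2}
$$

Inner iterations reduce $\mathcal L$ in $(x,y)$, and outer iterations update $v$ and $\mu$. The next definition keeps only the way in which these iterations move information.

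**Definition 2.1.** In a *sweep method*, each feature and each replicate holds a state from an arbitrary set. Initially feature $i$ holds $b_i$ and replicate $(s,i)$ holds $\lambda_s$. A sweep has two steps.

1. *Group step.* Pair the state of each replicate with the state of its feature. The new state of $(s,i)$ is a function of its own pair and the multiset of pairs in $s$.
2. *Feature step.* The new state of $i$ is a function of its old state and the multiset of states of its replicates.

The output $x_i$ is a function of the final state of $i$. Within each step, and for the output, the same function is applied at every position. The functions may change from sweep to sweep and may depend on the entire instance.

**Remark 2.1.** Suppose $A$ is a multiple of $I$. Then the linear systems in [15] are diagonal. Updates of $x$ are feature steps, and updates of $y$ and the multipliers are group steps. Penalties, momentum coefficients, and the outcomes of line searches, skipping tests and stopping tests are global quantities, so they can be absorbed into the functions. Hence ADAL, APLM-S, ISTA-p, FISTA-p and FISTA, started at zero, use at most two sweeps per inner iteration.

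Letting the functions depend on the instance only strengthens the lower bounds. The functions in our denoising algorithms depend only on $\epsilon$, $d$ and $w$.

## 3 Lower Bounds

### 3.1 Two plateaus

We use sliding windows, the group structure of the DCT experiments in [15]. Fix $w\ge2$, $k\ge0$ and $\lambda>0$, and put

$$
n=4(k+1)(w-1),\qquad m=2n+3(w-1)\le3n .
$$

The groups are all sets of $w$ consecutive features, each with weight $\lambda$, and $A=I$. Divide the features into two blocks $B_1,B_2$ of length $n$, with $w-1$ padding features before, between and after them. Every window meets exactly one block, and every feature of a block lies in $w$ windows. Define

$$
(c,\theta)=\begin{cases}\left(\lambda\sqrt w,\ \dfrac1{108(k+1)^2}\right),&p=2,\\[2ex]
\left(\lambda,\ \dfrac1{4(k+1)}\right),&p=\infty,\end{cases}
\qquad \beta=\theta c .
$$

Let $u$ be the following vector supported on $B_2$.

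- For $p=2$, $u_i=\lambda\sum_{s\ni i}|s\cap B_2|^{-1/2}$.
- For $p=\infty$, $u_i=2\lambda$ on the first $w-1$ features of $B_2$, and $u_i=\lambda$ on the others.

The data are

$$
b=(c+\beta)\mathbf 1_{B_1}+\beta\mathbf 1_{B_2}+u. \tag{3}
$$

Both blocks are thus plateaus of height $c+\beta$, except for at most $w-1$ entries at each end of $B_2$. These few entries decide whether the whole plateau is selected.

**Lemma 3.1.** *For the data (3), $x^*=\beta\mathbf 1_{B_2}$ and $F(0)\le4nc^2$.*

*Proof.* See Appendix A. ∎

The two sizes of $\theta$ reflect the cost of the ends of a block. Under $l_1/l_\infty$ they raise the penalty by a fraction of order $1/k$. Under $l_1/l_2$ a profile can taper gradually, and the fraction is of order $1/k^2$.

**Theorem 3.1.** *On the instance (3), the output $x$ of any $k$ sweeps satisfies*

$$
\|x-x^*\|\ge\frac12\|x^*\|,\qquad F(x)-F^*\ge\frac{\theta^2}{32}F(0)\ge\frac{\theta^2}{32}F^* .
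$$

*In particular, the relative error is at least $\frac1{512}(k+1)^{-2}$ for $p=\infty$, and at least $\frac1{4\cdot10^5}(k+1)^{-4}$ for $p=2$.*

*Proof.* Let $I_t$ be obtained from $B_1\cup B_2$ by deleting $(t+1)(w-1)$ features at both ends of each block. We claim that after $t\le k$ sweeps all features in $I_t$ share one state, and all their replicates share one state.

This holds for $t=0$. If $i\in I_{t+1}$, each of the $w$ windows containing $i$ lies in $I_t$. The next group step therefore has identical arguments at all replicates of such features, and then so does the feature step. This proves the claim.

Thus $x$ has a constant value $\xi$ on $I_k$, which contains $n/2$ features of each block. By Lemma 3.1,

$$
\|x-x^*\|^2\ge\frac n2\big(\xi^2+(\xi-\beta)^2\big)\ge\frac{n\beta^2}4=\frac14\|x^*\|^2 .
$$

Strong convexity gives $F(x)-F^*\ge n\beta^2/8\ge\theta^2F(0)/32$. ∎

**Remark 3.1.** Since $x$ is constant on $I_k$, truncating it at any threshold misclassifies at least $n/2\ge m/6$ features as zero or nonzero.

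**Remark 3.2.** The same bounds hold in the worst case if the functions may depend on the indices $i$ and $s$ but not on $b$. Run the method on (3) and on the data with the two blocks exchanged. The outputs agree on $I_k$, where the solutions differ by $\beta$. Hence one of the two squared errors is at least $n\beta^2/4$.

### 3.2 The augmented Lagrangian subproblem

Let $(x^\mu,y^\mu)$ minimize $\mathcal L(\cdot,\cdot,0)$. Theorem 3.2 of [15] states that $k$ iterations of FISTA-p from zero, with step size $\mu$, leave a gap of at most $2\|y^\mu\|^2/(\mu(k+1)^2)$.

**Theorem 3.2.** *Let $p\in\{2,\infty\}$, $w\ge2$, $k\ge0$ and $\mu>0$. There is an instance with windows of width $w$, with $A$ a multiple of $I$, and with $y^\mu\ne0$, such that the output $x$ of any $k$ sweeps satisfies, for every $y$,*

$$
\mathcal L(x,y,0)-\mathcal L(x^\mu,y^\mu,0)\ge\frac1{25000\,w}\cdot\frac{\|y^\mu\|^2}{\mu(k+1)^2}.
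$$

*Proof.* See Appendix B. ∎

## 4 A Method with Rate $O(1/k^4)$ for $l_1/l_2$-Regularization

In this section $p=2$ and the groups and weights are arbitrary. We take $A=I$ until Corollary 4.1.

We may assume $b>0$. Features with $b_i=0$ are fixed at zero, groups that become empty are ignored, and signs are restored at the end. If no group remains, $b$ is optimal, so we also assume $F^*>0$. Vector inequalities, the minimum $\wedge$ and the maximum $\vee$ are componentwise.

For $a>0$, let $H(a)$ be the diagonal matrix with

$$
H(a)_{ii}=\sum_{s\ni i}\frac{\lambda_s}{\|a_s\|}.
$$

One sweep computes it, and $\nabla\Omega(a)=H(a)a$.

### 4.1 The starting point

We begin with a few steps of the reweighting iteration of [6].

**Lemma 4.1.** *Let $u^0=b$, $u^{t+1}=(I+H(u^t))^{-1}b$ and $T=1+\lceil\log_2\log_2(2d)\rceil$. Then $u^T>0$, $x^*\le u^T\le b$ and $F(u^T)\le5F^*$.*

*Proof.* See Appendix C. ∎

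### 4.2 Shrinking boxes

The method now decreases its iterate in stages, and no coordinate loses more than half its value in one stage. Given $0<a\le b$ and $0<\delta\le1$, a stage approximately solves

$$
\min_{a/2\le x\le a}\ \Phi(x):=F(x)+\frac\delta2(x-a)^TH(a)(x-a). \tag{4}
$$

A coordinate that falls below its optimal value can never recover. We therefore split the error into two parts, using

$$
V(a)=\min_{0\le x\le a}F(x),\qquad G(a)=F(a)-V(a).
$$

The part $V(a)-F^*$ is permanent, while $G(a)$ can still be removed.

**Lemma 4.2.** *If $a^+$ is feasible for (4) and within $\eta$ of its optimal value, then*

$$
V(a)\le V(a^+)\le V(a)+\eta, \tag{5}
$$

$$
G(a^+)\le\frac12G(a)+\frac\delta4\Big(G(a)+\sqrt{G(a)V(a)}\Big)+\eta. \tag{6}
$$

*Proof.* See Appendix D. ∎

The square root in (6) is the source of the improved rate. At relative error $e$, it lets us take $\delta$ of order $\sqrt e$. We show next that (4) has condition number $O(1/\delta)$ after diagonal scaling, so an accelerated method needs about $e^{-1/4}$ iterations. By (5), the permanent errors from inexact stages merely add.

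### 4.3 Solving the subproblems

Give each group its own penalty parameter $\mu_s=\|a_s\|/(2\lambda_s)$. Obtain $\tilde\Phi$ from $\Phi$ by replacing $\lambda_s\|x_s\|$ with

$$
\min_{y_s}\Big\{\lambda_s\|y_s\|+\frac1{2\mu_s}\|x_s-y_s\|^2\Big\}. \tag{7}
$$

In the box, $\|x_s\|\ge\mu_s\lambda_s$, so (7) equals $\lambda_s\|x_s\|-\mu_s\lambda_s^2/2$. Hence $\tilde\Phi-\Phi$ is constant there, and the smoothing causes no error. One sweep computes

$$
\nabla_i\tilde\Phi(x)=x_i-b_i+\delta H(a)_{ii}(x_i-a_i)+\sum_{s\ni i}\frac{\lambda_sx_i}{\max\{\|x_s\|,\|a_s\|/2\}}.
$$

The function (7) is convex with a $1/\mu_s$-Lipschitz gradient, and $\sum_{s\ni i}1/\mu_s=2H(a)_{ii}$. Put $W=I+\delta H(a)$ and $\gamma=\delta/3$. Since $I+(2+\delta)H(a)\preceq W/\gamma$, the function $\tilde\Phi$ is $1$-strongly convex and $1/\gamma$-smooth on all of $\mathbb R^m$ in the variables $W^{1/2}x$.

For such a function on a closed convex set, FISTA [4] with constant momentum $(1-\sqrt\gamma)/(1+\sqrt\gamma)$ multiplies the initial gap by at most $2(1-\sqrt\gamma)^K$ in $K$ iterations [17, Proposition 4, with zero errors]. The gap in (4) at $a$ is at most $G(a)$. Starting from $a$, we can therefore take

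$$
\eta=2\exp(-K\sqrt\gamma)\,G(a) \tag{8}
$$

in Lemma 4.2. Because $W$ is diagonal, projection onto the box is componentwise clipping.

**Algorithm 4.1** FISTA-b (shrinking boxes)

1. Given $\epsilon\in(0,1]$, put $e_j=4(4/5)^j$. Let $N$ be the first index with $e_N\le\epsilon/2$.
2. Let $a^0$ be the point from Lemma 4.1.
3. For $j=0,\dots,N-1$:
   - Set $a=a^j$, $\delta=\sqrt{e_j}/4$, $\gamma=\delta/3$, $W=I+\delta H(a)$ and $x^0=z^0=a$.
   - Set $K_j=\lceil\gamma^{-1/2}\ln(40e_j^2/e_N^2)\rceil$.
   - For $t=0,\dots,K_j-1$, compute
   $$
   x^{t+1}=\operatorname{clip}_{[a/2,\,a]}\big(z^t-\gamma W^{-1}\nabla\tilde\Phi(z^t)\big),\qquad
   z^{t+1}=x^{t+1}+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x^{t+1}-x^t).
   $$
   - Set $a^{j+1}=x^{K_j}$.
4. Return $a^N$.

**Theorem 4.1.** *Let $A=I$ and $p=2$. For all groups, weights and data, and all $\epsilon\in(0,1]$, Algorithm 4.1 returns $x$ with $F(x)\le(1+\epsilon)F^*$ after*

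$$
O\big(\epsilon^{-1/4}+\log\log4d\big)
$$

*sweeps. The implied constant is absolute. Each sweep costs $O(M+m)$ arithmetic operations and square roots.*

*Proof.* See Appendix E. ∎

Using FISTA-b inside the proximal gradient method extends the rate to other designs.

**Corollary 4.1.** *Let $p=2$ and $\epsilon\in(0,1]$. Suppose $\sigma I\preceq A^TA\preceq LI$ for known $L\ge\sigma>0$, and put $\kappa=L/\sigma$. A point with $F(x)-F^*\le\epsilon F(0)$ can be computed with $O(\kappa\log(2/\epsilon))$ products with $A$ and $A^T$ and*

$$
O\big(\kappa^{5/4}\epsilon^{-1/4}+\kappa\log(2/\epsilon)\log\log4d\big)
$$

*sweeps.*

*Proof.* See Appendix F. ∎

## 5 The Matching Bound for $l_1/l_\infty$-Regularization

Let $A=I$ and $p=\infty$. Then $\Omega(x)$ is the maximum of $v^TCx$ over the product of the balls $\|v_s\|_1\le\lambda_s$, and $\|C\|^2=d$. Nesterov's excessive gap method for strongly convex objectives [12], with the prox-function $\frac12\|v\|^2$, guarantees

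$$
F(x^k)-F^*\le\frac{2d\sum_s\lambda_s^2}{(k+1)(k+2)}. \tag{9}
$$

An iteration consists of linear combinations, products with $C$ and $C^T$, and projections onto these balls, so it takes $O(1)$ sweeps. It remains to convert (9) to a relative error.

**Proposition 5.1.** *For $A=I$, $p=\infty$ and $\epsilon\in(0,1]$, a point with $F(x)\le(1+\epsilon)F^*$ can be computed in $O(d\sqrt{w/\epsilon})$ sweeps.*

*Proof.* If $\|b_s\|_1\le\lambda_s$, setting $x_s$ to zero does not increase $F$. In one sweep, fix the features of all such groups at zero and discard these groups.

For any other group, put $q=\lambda_sb_s/\|b_s\|_1$, using the original $b$. Then

$$
\frac12\|x_s^*-b_s\|^2+\lambda_s\|x^*_s\|_\infty\ge q^Tb_s-\frac12\|q\|^2\ge\frac12\|q\|^2\ge\frac{\lambda_s^2}{2w}.
$$

The left sides sum to at most $dF^*$. Hence (9), applied to the reduced problem, bounds the error by $4wd^2F^*/k^2$. ∎

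## 6 Conclusion

For denoising with windows of fixed width, the best worst-case rate of a sweep method is $k^{-2}$ under $l_1/l_\infty$ and $k^{-4}$ under $l_1/l_2$. The two norms have the same worst-case subproblem rate in the framework of [15], so the difference appears only on the original problem. The norm with an exact combinatorial algorithm turns out to be the harder one for sweeps.

The hard instances grow with $k$, so they do not exclude faster asymptotic convergence on a fixed instance. We have not optimized the constants or tested FISTA-b numerically. We also leave open whether the $\log\log4d$ term is necessary.

## Appendix A: Proof of Lemma 3.1

Write $\Omega=\Omega_1+\Omega_2$, where $\Omega_j$ collects the windows meeting $B_j$. We first show that

$$
\Omega_1(x)\ge(c+\beta)\sum_{i\in B_1}|x_i|\quad\text{for all }x. \tag{10}
$$

*The case $p=\infty$.* A nonempty set $E\subseteq B_1$ meets the $|E|$ windows that start in $E$ and the $w-1$ windows that start just before its first element. It therefore meets at least $|E|(1+(w-1)/n)=|E|(1+\theta)$ windows. Apply this to $E=\{i\in B_1:|x_i|>t\}$ and integrate over $t>0$ to get (10).

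*The case $p=2$.* Let $o$ be the midpoint of $B_1$, and put

$$
R=3(k+1)(w-1),\qquad q_j=R^2-(j-o)^2 .
$$

Then $q_j>0$ on every window meeting $B_1$, and $\frac59R^2\le q_j\le R^2$ on $B_1$. Let $z_j=\sqrt{q_j}$ on $B_1$ and $z_j=0$ elsewhere.

Fix $i\in B_1$. Choose a window $s\ni i$ uniformly, and then $j\in s$ uniformly. The difference $j-i$ has mean zero and variance $(w^2-1)/6$. Hence

$$
\frac1w\sum_{s\ni i}\|z_s\|^2\le\frac1w\sum_{s\ni i}\sum_{j\in s}q_j=w\Big(q_i-\frac{w^2-1}6\Big).
$$

Jensen's inequality for $t\mapsto t^{-1/2}$ gives

$$
\lambda\sum_{s\ni i}\frac{z_i}{\|z_s\|}\ge c\Big(1-\frac{w^2-1}{6q_i}\Big)^{-1/2}\ge c\Big(1+\frac{w^2-1}{12R^2}\Big)\ge c+\beta. \tag{11}
$$

Summing $\lambda\|x_s\|\ge\lambda\sum_{i\in s}z_i|x_i|/\|z_s\|$ over the windows meeting $B_1$ now gives (10).

*Optimality.* Put $\hat x=\beta\mathbf 1_{B_2}$. It vanishes on all windows meeting $B_1$, so (10) shows that $(c+\beta)\mathbf 1_{B_1}\in\partial\Omega_1(\hat x)$.

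Also $u\in\partial\Omega_2(\hat x)$. For $p=2$, $u$ is the gradient. For $p=\infty$, each window meeting $B_2$ contributes $\lambda$ at its left endpoint if that lies in $B_2$, and at its right endpoint otherwise. These subgradients sum to $u$. Thus $b-\hat x\in\partial\Omega(\hat x)$, and $\hat x=x^*$.

Finally, $0\le u_i\le2c$. For $p=2$ this follows from $u_i\le\lambda\sum_{j=1}^wj^{-1/2}$. Since $\beta\le c/4$,

$$
F(0)=\frac12\|b\|^2\le\frac n2\Big(\frac{25}{16}+\frac{81}{16}\Big)c^2\le4nc^2 .\qquad∎
$$

## Appendix B: Proof of Theorem 3.2

First let $\mu=\mu_0:=1/(500(k+1)^2)$, and use the instance (3). The function $F_\mu(x)=\min_y\mathcal L(x,y,0)$ is $1$-strongly convex with minimizer $x^\mu$. We claim that

$$
\|x^\mu-x^*\|\le\frac14\|x^*\|. \tag{12}
$$

*The case $p=\infty$.* Each group penalty is $\lambda$-Lipschitz, so $0\le F-F_\mu\le\mu\lambda^2J/2$. Add the strong convexity inequalities for $F$ and $F_\mu$ at their minimizers. With $J\le3n$, this gives

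$$
\|x^\mu-x^*\|^2\le\frac{\mu\lambda^2J}2\le\frac{3n\lambda^2}{1000(k+1)^2}\le\frac{n\beta^2}{16}.
$$

*The case $p=2$.* Clipping to $[0,b]$ does not increase $F_\mu$. Thus $x^\mu$ is nonnegative and vanishes on the padding, and the problem separates over the two blocks. The optimality conditions are

$$
b_i=x_i^\mu+\lambda\sum_{s\ni i}\frac{x_i^\mu}{\max\{\|x_s^\mu\|,\mu\lambda\}}. \tag{13}
$$

Since $\mu\lambda\le\beta/6$, the constant $\beta$ solves (13) on $B_2$.

On $B_1$, take $z$ from Appendix A, and let $t=\max_{j\in B_1}x^\mu_j/z_j$ be attained at $i$. Suppose $x_i^\mu\ge\mu\lambda$. Then every denominator in (13) equals $\|x^\mu_s\|$, which is at most $t\|z_s\|$. By (11), the right side of (13) exceeds $c+\beta=b_i$, a contradiction. Hence $tz_i<\mu\lambda$.

The entries of $z$ on $B_1$ differ by a factor of at most $3/\sqrt5<3/2$. So $x^\mu\le\frac32\mu\lambda\le\beta/4$ on $B_1$, which proves (12).

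*The gap.* By Theorem 3.1 and (12), $\|x-x^\mu\|\ge\|x^*\|/4$. Therefore

$$
\mathcal L(x,y,0)-\mathcal L(x^\mu,y^\mu,0)\ge F_\mu(x)-F_\mu(x^\mu)\ge\frac1{32}\|x^*\|^2 .
$$

The vector $y^\mu$ is the image of $Cx^\mu$ under a proximal map that fixes zero. Thus $\|y^\mu\|^2\le w\|x^\mu\|^2\le\frac{25}{16}w\|x^*\|^2$, and the gap is at least $\|y^\mu\|^2/(50w)$. This is the stated bound for $\mu=\mu_0$. By (12), some entry of $x^\mu$ is at least $3\beta/4>\mu\lambda$, so $y^\mu\ne0$.

For general $\mu$, put $\alpha=\sqrt{\mu_0/\mu}$ and replace $(A,b,\lambda)$ by $(\alpha I,\alpha b,\alpha^2\lambda)$. The new function $\mathcal L(\cdot,\cdot,0)$ is $\alpha^2$ times the one just considered. Both sides of the inequality scale by $\alpha^2$. ∎

## Appendix C: Proof of Lemma 4.1

Clipping shows that $0\le x^*\le b$. Whenever $x_i^*>0$, optimality gives

$$
x_i^*\Big(1+\sum_{s\ni i}\frac{\lambda_s}{\|x_s^*\|}\Big)=b_i. \tag{14}
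$$

By (14), $u^t\ge x^*$ implies $u^{t+1}\ge x^*$. Hence all iterates are positive and lie in $[x^*,b]$.

Multiplying (14) by $x_i^*$ and summing gives $\langle x^*,b-x^*\rangle=\Omega(x^*)$. Since $H(u^t)u^{t+1}=b-u^{t+1}$,

$$
\sum_s\lambda_s\frac{\|u_s^{t+1}\|^2}{\|u_s^t\|}=\langle u^{t+1},b-u^{t+1}\rangle\le\langle b,b-x^*\rangle=\|b-x^*\|^2+\Omega(x^*)\le2F^* .
$$

By the Cauchy–Schwarz inequality, $\Omega(u^{t+1})^2\le2F^*\,\Omega(u^t)$. So $\omega_t=\Omega(u^t)/(2F^*)$ satisfies $\omega_{t+1}\le\sqrt{\omega_t}$.

To bound $\omega_1$, note that $u_s^1\le b_s/(1+\lambda_s/\|b_s\|)$. It follows that

$$
\lambda_s\|u_s^1\|\le\min\{\lambda_s\|b_s\|,\|b_s\|^2\}\le2\min_{y_s}\Big\{\frac12\|y_s-b_s\|^2+\lambda_s\|y_s\|\Big\}.
$$

Here the last minimum equals $\|b_s\|^2/2$ if $\|b_s\|\le\lambda_s$, and $\lambda_s\|b_s\|-\lambda_s^2/2$ otherwise. Taking $y_s=x_s^*$ and summing over $s$ gives $\omega_1\le d$.

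Therefore $\omega_T\le d^{\,2^{-(T-1)}}\le2$, and the penalty at the final iterate is at most $4F^*$. Its loss is at most $\frac12\|b-x^*\|^2\le F^*$. ∎

## Appendix D: Proof of Lemma 4.2

For $x,z\ge0$ we have the submodular inequality

$$
F(x\wedge z)+F(x\vee z)\le F(x)+F(z). \tag{15}
$$

The loss is separable and satisfies it with equality. In each group, the numbers $\|(x\wedge z)_s\|^2$ and $\|(x\vee z)_s\|^2$ enclose $\|x_s\|^2$ and $\|z_s\|^2$ and have the same sum. Concavity of the square root then gives (15).

Let $z$ attain $V(a)$, and write $H=H(a)$ and $G=G(a)$.

*Proof of (5).* The first inequality follows from $a^+\le a$. The point $a^+\vee z$ is feasible for (4), and each of its coordinates is at least as close to $a$ as that of $a^+$. Thus

$$
F(a^+)-F(a^+\vee z)\le\Phi(a^+)-\Phi(a^+\vee z)\le\eta .
$$

By (15), $V(a^+)\le F(a^+\wedge z)\le F(z)+\eta$.

*Proof of (6).* Put $r=a-z$, so that $0\le r\le a$, and let $\varphi(t)=F(z+tr)$ on $[0,1]$. This function is convex and minimized at $0$. It is smooth on $(0,1]$, because $z+tr\ge ta>0$ there. For each group,

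$$
\frac{\mathrm d^2}{\mathrm dt^2}\|z_s+tr_s\|=\frac{\|z_s\|^2\|r_s\|^2-(z_s^Tr_s)^2}{\|z_s+tr_s\|^3},
$$

which is nonincreasing in $t$ because $z,r\ge0$. The loss contributes a constant to $\varphi''$. Hence $\varphi'$ is concave and nonnegative on $(0,1]$, and so $\varphi'(t)\ge t\varphi'(1)$. Integration gives

$$
2G\ge\varphi'(1)=(a-b)^Tr+r^THa .
$$

Strong convexity gives $\|r\|^2\le2G$. From $z\le a\le b$ we get $\|b-a\|^2\le\|b-z\|^2\le2V(a)$. Therefore

$$
r^THr\le r^THa\le2G+\|b-a\|\,\|r\|\le2G+2\sqrt{G\,V(a)}. \tag{16}
$$

The midpoint $a-r/2$ is feasible for (4). By convexity of $F$,

$$
F(a^+)\le\Phi(a-r/2)+\eta\le V(a)+\frac G2+\frac\delta8r^THr+\eta .
$$

Insert (16) and subtract $V(a^+)\ge V(a)$ to obtain (6). ∎

## Appendix E: Proof of Theorem 4.1

Put $\eta_j=e_N^2F^*/(20e_j)$ for $j<N$. Then

$$
\eta_j\le\frac{e_jF^*}{20},\qquad\sum_{j<N}\eta_j\le\frac{e_NF^*}{20}\sum_{i\ge1}\Big(\frac45\Big)^i=\frac{e_NF^*}5 .
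$$

All iterates satisfy $0<a^j\le b$. We prove by induction that

$$
G(a^j)\le e_jF^*,\qquad V(a^j)\le F^*+\sum_{i<j}\eta_i\le2F^*. \tag{17}
$$

Lemma 4.1 gives $V(a^0)=F^*$ and $G(a^0)\le4F^*$.

Suppose (17) holds for $j$. By (8) and the choice of $K_j$, stage $j$ solves (4) to within $\eta_j$. The bound on $V(a^{j+1})$ follows from (5). By (6) and $e_j\le4$,

$$
G(a^{j+1})\le\Big(\frac12+\frac{\sqrt{e_j}+\sqrt2}{16}+\frac1{20}\Big)e_jF^*\le\frac45e_jF^* .
$$

This proves (17). Hence $F(a^N)=V(a^N)+G(a^N)\le(1+\frac65e_N)F^*\le(1+\epsilon)F^*$.

Stage $j$ uses $K_j+1$ sweeps. Substituting $i=N-j$ gives

$$
\sum_{j<N}(K_j+1)\le2N+\sqrt{12}\;e_N^{-1/4}\sum_{i\ge1}\Big(\frac45\Big)^{i/4}\Big(\ln40+2i\ln\frac54\Big).
$$

The series converges, $e_N>2\epsilon/5$, and $N=O(\log(2/\epsilon))$. The total is therefore $O(\epsilon^{-1/4})$. The starting point takes $T=O(\log\log4d)$ further sweeps. ∎

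## Appendix F: Proof of Corollary 4.1

Let $f(x)=\frac12\|Ax-b\|^2$. The proximal gradient model at $z$ is

$$
Q_z(x)=\Big[f(z)-\frac{\|\nabla f(z)\|^2}{2L}\Big]+L\Big[\frac12\Big\|x-z+\frac{\nabla f(z)}L\Big\|^2+\frac{\Omega(x)}L\Big].
$$

It satisfies $F(x)\le Q_z(x)\le F(x)+\frac{L-\sigma}2\|x-z\|^2$. Evaluating at $z+(x^*-z)/\kappa$ and using the strong convexity of $F$ gives

$$
\min Q_z\le F^*+(1-1/\kappa)(F(z)-F^*).
$$

The first bracket in $Q_z$ is at least $f(z-\nabla f(z)/L)\ge0$. The second is a denoising objective. Applying Theorem 4.1 to it with tolerance $\epsilon'$ therefore yields $x$ with $F(x)\le(1+\epsilon')\min Q_z$.

Start at $x^0=0$ and put $\tau_j=(1-1/(2\kappa))^j$. Obtain $x^{j+1}$ from $z=x^j$ with $\epsilon'=\tau_j/(4\kappa)$. If $F(x^j)-F^*\le\tau_jF(0)$, then $\min Q_z\le2F(0)$, and

$$
F(x^{j+1})-F^*\le\Big(1-\frac1\kappa\Big)\tau_jF(0)+\frac{\tau_j}{2\kappa}F(0)=\tau_{j+1}F(0).
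$$

Stop when $\tau_j\le\epsilon$. This takes $O(\kappa\log(2/\epsilon))$ steps, each with one gradient of $f$. Over these steps, the geometric sum $\sum_j(4\kappa/\tau_j)^{1/4}$ is $O(\kappa^{5/4}\epsilon^{-1/4})$. Theorem 4.1 now gives the number of sweeps. ∎
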